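# Hiding the peaks: the sharp balance between peakiness, sample complexity and running time in uniform bilinear recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Power Factorization recovers a sparse rank-one matrix $uv^*$ from few Gaussian measurements if the factors have large entries. Its guarantees, due to Lee, Wu and Bresler and to Geppert, Krahmer and Stöger, are uniform: one operator serves all signals and all noise vectors. We identify the cost of such a guarantee for every pair of magnitude profiles, every noise level and every running time $n^{O(K)}$. For an explicit quantity $\Lambda_K$, a new initialization succeeds with $C\Lambda_K\log n$ measurements. For sparsity $s\le n^{1/2-\varepsilon}$, polynomials of degree $cK\log n$ fail with $c\Lambda_K\log n$ measurements. For initializations computed from the back-projected data, we also prove the polynomial-time threshold, up to logarithms, from the partite planted clique conjecture. The lower bounds rest on the fact that a signal chosen after the operator can use its small entries to conceal its large ones. In particular, there is a profile for which each fixed signal is efficiently recoverable from $O(s\log n)$ noiseless measurements, while the uniform threshold is $s^{3/2}$ up to logarithms.

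## 1 Introduction

In blind deconvolution and self-calibration one seeks two unknown vectors from data that are linear in each of them. After lifting, the task is to find a rank-one matrix $uv^*$ from linear measurements. If $u,v\in\mathbb C^n$ are $s$-sparse, about $s\log n$ Gaussian measurements determine this matrix. For large $n$ and general sparse factors, however, the known tractable methods need about $s^2$. Combining the convex proxies for rank and sparsity does not help [3].

Lee, Wu and Bresler [2] closed this gap for factors with one dominant entry, using Sparse Power Factorization (SPF). Geppert, Krahmer and Stöger [1] allowed weaker peaks in exchange for more measurements. They asked whether conditions of this kind are necessary, and how much noise can really be tolerated.

Both guarantees are uniform, as is customary in compressed sensing. The operator is drawn once, and the signal and the noise may depend on it. In this paper we find the threshold for uniform recovery. Let $\|u\|=\|v\|=1$, and let $\sigma\approx\max\{\|u\|_1^2,\|v\|_1^2\}\le s$ be the effective sparsity. For polynomial time and noiseless data, the threshold is

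$$
m\asymp\Big(s+\frac{\sigma}{\text{energy of the }\sigma\text{ largest entries of }uv^*}\Big)\log n .
$$

This can be polynomially larger than the number of measurements needed for a fixed signal, for the following reason. The positions of the small entries can be chosen in very many ways. For some choices, the measurements of the small entries cancel the correlation between the data and the large entries. The data then look as if they came from a flat signal. Exhaustive search is unaffected, so the loss is purely computational. We know of no earlier gap of this kind for noiseless linear Gaussian measurements.

The upper bound is unconditional, and so is the matching lower bound, which concerns low-degree polynomials. Such bounds are a standard form of evidence for hardness [13], but they do not imply hardness for all algorithms [14]. We therefore add a reduction from planted clique. It covers every polynomial-time initialization computed from the back-projection $\mathcal A^*(b)$, as the one in [1, 2] is. We do not obtain a reduction that covers all algorithms.

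Section 2 describes the algorithms and Section 3 the earlier work. The results are stated in Section 4 and proved in Section 5.

### Notation

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the $\ell_2$-norm of a vector and the spectral norm of a matrix, and $\langle Z,Z'\rangle=\operatorname{trace}(Z^*Z')$. For a vector or matrix $x$, we let $\|x\|_{[k]}$ be the $\ell_2$-norm of its $k$ entries of largest modulus, and $x_\Omega$ the result of setting its entries outside $\Omega$ to zero. A standard Gaussian vector or matrix has independent $\mathcal{CN}(0,1)$ entries. Running times refer to real arithmetic.

## 2 Sparse Power Factorization: Algorithm and Initialization

### 2.1 Problem formulation

Let $u,v\in\mathbb C^n$ be $s$-sparse unit vectors and $X=uv^*$. We observe

$$
b=\mathcal A(X)+z\in\mathbb C^m,\qquad \mathcal A(X)_\ell=\langle A_\ell,X\rangle .
$$

The operator $\mathcal A$ is called *Gaussian* if the matrices $\sqrt m A_\ell$ are independent and standard Gaussian. The *profile class* $\mathcal O(u,v)$ consists of all $\tilde u\tilde v^*$, where $\tilde u,\tilde v$ arise from $u,v$ by permuting the entries and changing their phases. The peakiness conditions of [1, 2] depend only on this class.

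### 2.2 Sparse Power Factorization

Starting from a vector $v_0$, SPF alternately updates the two factors by Hard Thresholding Pursuit. We need only its local convergence.

**Theorem 2.1** ([2, Theorems III.7 and III.9], with [1, Lemma 5.3]). *There is an absolute constant $C_0$ such that for $m\ge C_0s\log n$, with probability at least $1-1/n$, a Gaussian operator satisfies*

$$
0.96\|Z\|_F^2\le\|\mathcal A(Z)\|^2\le1.04\|Z\|_F^2 \tag{2.1}
$$

*for all $Z$ of rank at most two with at most $3s$ non-zero rows and columns. If (2.1) holds, $\|z\|\le0.03$ and $\sin\angle(v_0,v)<1/2$, then the SPF iterates are within Frobenius distance $9\|z\|+\epsilon$ of $X$ after $O(\log(1/\epsilon))$ iterations.*

### 2.3 Initialization

Fix integers $1\le K\le t$. A *block* is a set $I\times J\subset[n]^2$ with $|I|,|J|\le K$. Put

$$
R=3\lceil t/K\rceil,\qquad \mathcal B_t=\{x\in\mathbb C^n:\|x\|\le1,\ \|x\|_1\le\sqrt t\},
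$$

and note that $RK\le6t$.

**Algorithm 2.2.** The input is $Y=\mathcal A^*(b)=\sum_\ell b_\ell A_\ell$ and the integers $K,t,s$.

1. Set $\Omega=\emptyset$. Repeat $R$ times: choose a block $B$ maximizing $\|Y_{B\setminus\Omega}\|$, and replace $\Omega$ by $\Omega\cup B$.
2. Let $I$ and $J$ be the rows and columns that meet $\Omega$. Let $q_0$ be a leading right singular vector of $Y_{I\times J}$.
3. Choose $p\in\mathcal B_t$ maximizing $\operatorname{Re}p^*Yq_0$, and then $q\in\mathcal B_t$ maximizing $\operatorname{Re}p^*Yq$.
4. Return $\widehat X=pq^*$ and the normalized best $s$-sparse approximation $v_0$ of $q$.

The two problems in step 3 are convex, so for $t\le n^2$ the running time is $n^{O(K)}$. For $K=1$, step 1 simply selects the $3t$ largest entries of $Y$.

## 3 Previous results

In [2], order $s\log n$ measurements are shown to suffice if $\|u\|_\infty,\|v\|_\infty\ge0.78$. The same number suffices for all signals if one initializes by exhaustive search. The main result of [1] implies the following.

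**Theorem 3.1** ([1, Theorem 4.1]). *If $m\gtrsim\max\{\xi^{-4}\mu^{-4},k\xi^{-2}\}\,s\log n$, then with high probability SPF with thresholding initialization stably recovers all $uv^*$ with $\|u\|_{[k]}\ge\xi$ and $\|v\|_\infty\ge\mu$, for all noise with $\|z\|\lesssim\min\{\xi^2\mu^2,\xi/\sqrt k\}$.*

For a *fixed* signal, profile-dependent upper bounds are known in neighbouring problems. For sparse phase retrieval, see [4, 5] and the work discussed in [6]. For sparse PCA, Xu, Wang and Eldar [6] grow the support gradually and need $\max_k k\|v\|_{[k]}^{-4}\log n$ samples. For flat spikes, planted clique hardness goes back to Berthet and Rigollet [7]. The trade-off between time and samples, with a low-degree lower bound, is due to Ding, Kunisky, Wein and Bandeira [8].

Two earlier ideas are related to our lower bound. One is that adversarial perturbations can move the computational threshold of sparse PCA [9]. The other is that a solution can be planted "quietly" [10]. In our noiseless construction the data are not perturbed, and the operator remains close to Gaussian in total variation. The adversary chooses only the signal.

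Gaps between uniform and non-uniform recovery are known for total variation minimization [11], and for noisy $\ell_\infty$ recovery [12], where the gap is information-theoretic.

## 4 Main Results

For $X=uv^*$ define $\sigma=\lceil\max\{\|u\|_1^2,\|v\|_1^2\}\rceil\le s$ and

$$
\rho_K(t)=\max\{\|X_\Omega\|_F:\ |\Omega|\le Kt,\ \ \Omega\text{ meets at most }t\text{ rows and at most }t\text{ columns}\}.
$$

Let $1\le K\le\sigma$ and $\nu\in[0,1]$. Let $t_*$ be the smallest integer $t\ge\sigma$ with $\rho_K(t)\ge\nu$, so that $t_*\le s^2$. Our measure of difficulty is

$$
\Lambda_K(\nu)=\frac{t_*}{\rho_K(t_*)^2}.
$$

It depends only on the profile class. Since $\rho_1(t)=\|X\|_{[t]}$, we have $\Lambda_1(0)=\sigma/\|uv^*\|_{[\sigma]}^2$.

**Theorem 4.1 (Recovery).** *There is an absolute constant $C_1$ such that, if $\mathcal A$ is Gaussian and*

$$
m\ge C_1\Lambda_K(\nu)\log n,
$$

*then the following holds with probability at least $1-2/n$. For all $X\in\mathcal O(u,v)$ and all $\|z\|\le\nu/C_1$, Algorithm 2.2 with $t=t_*$ gives $\|\widehat X-X\|_F\le1/10$. If also $m\ge C_1s\log n$, then SPF started at $v_0$ converges linearly to within $9\|z\|$ of $X$.*

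If $t_*$ is unknown, one can run SPF for every $t\le s^2$ and keep the result with the smallest residual. By (2.1), this costs a constant factor in the error.

For the converse, let $\mathbb P_0$ be the law under which $\mathcal A$ is Gaussian and $\sqrt m\,b$ is an independent standard Gaussian vector. Under $\mathbb P_0$ there is no signal.

**Theorem 4.2 (Matching lower bound).** *Let $0<\varepsilon<1/2$, $c=\varepsilon/3000$, $n\ge n_0(\varepsilon)$ and $s\le n^{1/2-\varepsilon}$. If*

$$
m\le c\,\Lambda_K(\nu)\log n,
$$

*then there is a joint law $\mathbb P$ of an operator $\mathcal A$, a signal $X\in\mathcal O(u,v)$ and data $b=\mathcal A(X)+z$ with the following properties.*

1. *The law of $\mathcal A$ is within total variation distance $n^{-\varepsilon/2}+(2/e)^m$ of Gaussian.*
2. *We have $\|z\|\le2\nu$ with probability at least $1-(2/e)^m$. If $\nu=0$, then $z=0$.*
3. *Every polynomial $f$ of degree at most $cK\log n$ in the real and imaginary parts of $(\mathcal A,b)$ satisfies*
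$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f|\le3n^{-\varepsilon/2}\sqrt{\operatorname{Var}_{\mathbb P_0}f}.
$$
4. *Suppose also that $m\ge C_2s\log n$, for an absolute constant $C_2$, and that $\nu\le1/20$. Consider an algorithm which, with probability $\beta$ over a Gaussian $\mathcal A$, returns for all $X\in\mathcal O(u,v)$ and all $\|z\|\le2\nu$ a rank-one matrix with $s$-sparse factors within distance $1/10$ of $X$. Then one call to it yields a test that accepts with probability at least $\beta-o(1)$ under $\mathbb P$ and $o(1)$ under $\mathbb P_0$.*

Thus any uniform recovery method below the threshold solves a testing problem on which polynomials of degree $cK\log n$ have vanishing advantage. The two bounds on $m$ agree up to a constant, including the logarithm, and so do the noise levels.

We have $\rho_K(t)\le\|X\|_{[Kt]}$, and $t/\|X\|_{[t]}^2$ is non-decreasing. Hence $\Lambda_1(\nu)\le K\Lambda_K(\nu)$. So if $\sigma\to\infty$ and $m=o(\Lambda_1(\nu)\log n)$, the lower bound reaches degree $\omega(\log n)$, the usual benchmark for polynomial time.

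The *partite planted clique conjecture* [15, Conjecture 2.3] concerns a random graph $G(n',1/2)$ whose vertices are split into $k=o(\sqrt{n'})$ equal parts. A clique is planted on one uniformly random vertex from each part. We need only the assertion that no randomized polynomial-time test detects this clique with error probabilities tending to zero.

**Theorem 4.3 (Hardness of initialization).** *There is an absolute constant $c'>0$ with the following property. Let $s\le n^{1/2-\varepsilon}$, the vectors $u,v$, and $m\le c'\Lambda_1(0)/\log n$ be computable in time polynomial in $n$. Assume the partite planted clique conjecture. Then no polynomial-time map $\Phi$ from matrices to unit vectors satisfies, with probability $1-o(1)$ over a Gaussian $\mathcal A$,*

$$
|\tilde v^*\Phi(\mathcal A^*\mathcal A(\lambda\tilde u\tilde v^*))|\ge2\sqrt{\frac{s\log n}{m}}\qquad\text{for all }\tilde u\tilde v^*\in\mathcal O(u,v)\text{ and }\lambda\in\mathbb C\setminus\{0\}. \tag{4.1}
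$$

For $m\gg s\log n$, this excludes even correlations that tend to zero. Our last result compares uniform and non-uniform recovery.

**Corollary 4.4 (The price of uniformity).** *Let $u_i=v_i$ be proportional to $i^{-1/4}$ for $i\le s$ and zero otherwise, and let $z=0$. One polynomial-time algorithm recovers each fixed $X\in\mathcal O(u,v)$ from $O(s\log n)$ measurements with probability $1-O(1/n)$. In contrast,*

$$
\frac{s^{3/2}}{4\sqrt{K\log(es)}}\le\Lambda_K(0)\le\frac{4s^{3/2}}{\sqrt K}.
$$

*In particular, for $m=O(s\log n)$ and large $s\le n^{1/2-\varepsilon}$, Theorem 4.2 holds up to degree $\Omega(s)$.*

Three further special cases illustrate the formula.

- **The class of Theorem 3.1.** Looking at one row or one column gives $\|X\|_{[s]}\ge\max\{\mu,\xi/\sqrt k\}$. By Proposition 5.4 below, $m\gtrsim\min\{\mu^{-2},k\xi^{-2}\}\,s\log n$ measurements suffice, and noise of order $\max\{\mu,\xi/\sqrt k\}$ is tolerated. Now let $s^{-1/2}\le\mu\le1/2$ and $\xi^2\ge k/s$. Give $u$ exactly $k$ peaks of height $\xi/\sqrt k$, give $v$ one peak of height $\mu$, and make both flat on the rest of a support of size $s$. Then $\sigma\asymp s$ and $\|X\|_{[s]}^2\le\mu^2+\xi^2/k$, so Theorem 4.2 matches this number of measurements.
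- **Noise.** Let both factors have one peak of height $\mu\in[s^{-1/2},1/2]$ and be flat otherwise. For $\nu\le\mu$ we have $\Lambda_1(\nu)\le s/\mu^2$. For $\nu\ge2\mu$, the bound $\|X\|_{[t]}^2\le2\mu^2+t/s^2$ gives $\Lambda_1(\nu)\ge s^2/2$. The benefit of a peak is lost entirely once the noise exceeds its height by a constant factor.
- **Flat signals.** Here $\Lambda_K(0)=s^2/K$, in agreement with the trade-off for sparse PCA in [8].

**Remark 4.5.** The hard signals are easy to produce. Given a Gaussian operator, they can be sampled in polynomial time, as explained in the proof of part 1 of Theorem 4.2.

## 5 Proofs

### 5.1 Technical tools

Let $w\ge1$. A subset of the Frobenius unit ball has *complexity $w$* if it is a union of at most $e^w$ sets of the form $\{F(p,q):p\in U,\ q\in V\}$. Here $F$ is real-bilinear, and $U,V$ are unit balls of normed spaces of complex dimension at most $w$.

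**Lemma 5.1.** *There is an absolute constant $C$ such that, if $\mathcal Z$ has complexity $w\le m/C^2$, then with probability at least $1-e^{-w}$ a Gaussian operator satisfies*

$$
|\langle\mathcal A(Z),\mathcal A(Z')\rangle-\langle Z,Z'\rangle|\le C\sqrt{w/m}\qquad\text{for all }Z,Z'\in\mathcal Z.
$$

*Proof.* For fixed $Z,Z'$ and $\delta\le1$, Bernstein's inequality bounds the probability of a deviation larger than $\delta$ by $4e^{-c_0m\delta^2}$, with $c_0>0$ absolute. On each of the at most $e^{2w}$ pairs of pieces, the deviation is a real-multilinear function of four arguments. Its supremum is therefore at most twice its maximum over $1/8$-nets of the four balls. Each net can be chosen with at most $17^{2w}$ points, and a union bound finishes the proof. ∎

**Lemma 5.2.** *There are at most $R$ disjoint blocks whose union $\Omega^\circ$ satisfies $\|X_{\Omega^\circ}\|_F\ge\rho_K(t)$.*

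*Proof.* Order $u$ and $v$ by decreasing modulus, padding with zeros if necessary. An optimal set $\Omega$ in the definition of $\rho_K(t)$ consists of the $Kt$ largest entries in $[t]^2$. Break ties in favour of smaller $i+j$. Then $\Omega$ is closed under decreasing either index.

Tile the quadrant by $K\times K$ cells. At most $t/K$ cells lie inside $\Omega$. If a cell meets $\Omega$, all earlier cells on its diagonal lie inside $\Omega$. So each of the $2\lceil t/K\rceil-1$ relevant diagonals contains at most one partly covered cell. ∎

The next lemma is proved in the Appendix. It is a complex version of a standard calculation for Gaussian covariance models; compare [10].

**Lemma 5.3.** *Let $E$ be a bounded random Hermitian matrix with $\mathrm{Id}+E\succeq0$. Under $\mathbb P$, draw $E$ and then $m$ independent $\mathcal{CN}(0,\mathrm{Id}+E)$ vectors. Under $\mathbb P_0$, draw $m$ independent standard Gaussian vectors. Let $E'$ be an independent copy of $E$, and let $\omega$ be the sum of the moduli of the eigenvalues of $EE'$. Then every polynomial $f$ of degree at most $D$ satisfies*

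$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f|^2\le\operatorname{Var}_{\mathbb P_0}f\cdot\mathbb E\sum_{j=1}^D\frac{((m+D)\omega)^j}{j!}.
$$

### 5.2 Proof of Theorem 4.1

We prove a slightly more general statement. Theorem 4.1 is the case $t=t_*$ and $\rho=\rho_K(t_*)\ge\nu$.

**Proposition 5.4.** *Let $K\le t$, $0<\rho\le1$ and $m\ge C_1t\rho^{-2}\log n$. With probability at least $1-2/n$, the conclusions of Theorem 4.1 hold simultaneously for all $X$ with $\sigma\le t$ and $\rho_K(t)\ge\rho$, and all $\|z\|\le\rho/C_1$.*

*Proof.* Let $\mathcal Z$ consist of the matrices $pq^*$ with $p,q\in\mathcal B_{6t}$, together with all matrices

$$
\sum_{j=1}^{2R}(p_jq_j^*)_{B_j\setminus(B_1\cup\dots\cup B_{j-1})},\qquad\sum_j\|p_j\|^2\le1,\quad\max_j\|q_j\|\le1. \tag{5.1}
$$

Here the $B_j=I_j\times J_j$ are blocks, and $p_j,q_j$ are supported in $I_j,J_j$.

The summands in (5.1) have disjoint supports, so these matrices lie in the Frobenius unit ball. There are at most $(n+1)^{4RK}$ choices of the blocks, so they form a set of complexity $O(t\log n)$. The same complexity bound holds for the matrices $pq^*$ with $6t$-sparse factors of norm at most one. Moreover, $\mathcal B_{6t}$ lies in twice the convex hull of such factors [18], as one sees by splitting a sorted vector into pieces of length $6t$.

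Hence, with probability at least $1-1/n$, the deviation in Lemma 5.1 is at most $\delta=O(\sqrt{t\log n/m})$ on all of $\mathcal Z$. Since $\sigma\le t$, we have $X\in\mathcal Z$. For $C_1$ large it follows that

$$
|\langle Z,Y-X\rangle|\le\delta+\sqrt{1+\delta}\,\|z\|\le\Delta:=10^{-4}\rho\qquad\text{for all }Z\in\mathcal Z. \tag{5.2}
$$

The rest of the argument is deterministic.

*Step 1 ends with $\|X_\Omega\|_F\ge\rho/2$.* Suppose not. Then $\|X_\Omega\|_F<\rho/2$ in every round. Let $B_j^\circ$ be the blocks of Lemma 5.2, and put $\rho^\circ=\|X_{\Omega^\circ}\|_F\ge\rho$. In any round, $Z=X_{\Omega^\circ\setminus\Omega}/\rho^\circ$ has the form (5.1): list the blocks already chosen with zero coefficients, and then the $B_j^\circ$. Also

$$
\langle Z,X\rangle\ge\rho^\circ-\frac{\rho^2}{4\rho^\circ}\ge\frac34\rho .
$$

By (5.2) and the Cauchy–Schwarz inequality,

$$
\tfrac34\rho-\Delta\le|\langle Z,Y\rangle|\le\sqrt R\,\max_j\|Y_{B_j^\circ\setminus\Omega}\|.
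$$

So the piece $B\setminus\Omega$ selected in each round satisfies $\|Y_{B\setminus\Omega}\|\ge(\frac34\rho-\Delta)/\sqrt R$. Use the leading singular vectors of these $R$ pieces, with weights $R^{-1/2}$, to form a matrix $Z'$ as in (5.1). It is supported in the final set $\Omega$, and $\langle Z',Y\rangle\ge\frac34\rho-\Delta$. Therefore $\|X_\Omega\|_F\ge|\langle Z',X\rangle|\ge\frac34\rho-2\Delta>\rho/2$, a contradiction.

*Step 2.* The matrix $X_{I\times J}$ has rank one, so its spectral norm is at least $\rho/2$. Since $|I|,|J|\le6t$, (5.2) gives $\|(Y-X)_{I\times J}\|\le\Delta$. Hence

$$
|v^*q_0|\ge\|X_{I\times J}\,q_0\|\ge\rho/2-2\Delta\ge\rho/4 .
$$

*Steps 3 and 4.* The set $\mathcal B_t$ contains all unimodular multiples of $u$ and $v$. Optimality of $p$ and (5.2) give $|p^*u|\,|v^*q_0|\ge|v^*q_0|-2\Delta$, so $|p^*u|\ge1-8\Delta/\rho$. Optimality of $q$ then gives

$$
\operatorname{Re}p^*Xq\ge|p^*u|-2\Delta\ge0.999 .
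$$

Thus $\|pq^*-X\|_F^2\le0.002$. Also $|v^*q|\ge0.999$, so $q$ is within $0.05$ of a unimodular multiple of $v$. Passing to the best $s$-sparse approximation at most doubles this distance. Therefore $\sin\angle(v_0,v)\le0.1$, and Theorem 2.1 applies when $m\ge C_1s\log n$. ∎

### 5.3 Proof of Theorem 4.2

Write $t=t_*$, $\rho=\rho_K(t)$ and $\Lambda=t/\rho^2$, so that $\Lambda\ge t\ge K$. Regard $u,v$ as non-negative, non-increasing vectors in $\mathbb R^s$. By symmetry, assume $\|u\|_1\ge\|v\|_1$. Put

$$
L=\{i\in[s]:i>t/16\},\qquad\varphi(r)=r+r^2/K .
$$

We first split the signal into a conspicuous part $H$ and an inconspicuous part $T$.

**Lemma 5.5.** *We can write $uv^*=H+T$ with disjoint supports, where $H$ vanishes on the rows in $L$, such that:*

(a) *$\eta:=\|H\|_F\le\rho$, and $\eta<\nu$ if $t>\sigma$;*

(b) *$\|T_{I\times J}\|_F\le6\sqrt{\varphi(r)/\Lambda}$ whenever $|I|,|J|\le r$;*

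(c) *$\|u_L\|_1\ge\sqrt t/3$ if $t=\sigma$.*

*Proof.* Let $H$ consist of the entries with $i,j\le t/16$ and $u_i^2v_j^2>2/(K\Lambda)$.

(a) Any $Kt$ such entries would have energy above $2\rho^2$, contradicting the definition of $\rho$. So there are fewer than $Kt$, and $\eta\le\rho$. This in turn bounds their number by $\rho^2K\Lambda/2=Kt/2$. If $t>\sigma$, then $t\ge2$, and we get $\eta\le\rho_K(t-1)<\nu$ by the minimality of $t$.

(b) The entries with $i,j\le t/16$ contribute at most $2r^2/(K\Lambda)$ to the squared norm. For $i>t/16$ we have $u_i^2\le16\|u\|_{[t]}^2/t$. Furthermore, $\|v_J\|^2\le(1+r/K)\|v\|_{[K]}^2$ and $\|u\|_{[t]}\|v\|_{[K]}\le\rho$. So the rows $i>t/16$ contribute at most $16\varphi(r)/\Lambda$. The same holds for the columns $j>t/16$.

(c) Here $\|u\|_1\ge\sqrt{t/2}$, while the entries outside $L$ sum to at most $\sqrt t/4$. ∎

If $t=\sigma$, put $\kappa=\eta/\|u_L\|_1$. If $t>\sigma$, put $\kappa=0$. In both cases $\kappa\le3/\sqrt\Lambda$. Define

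$$
Q=\kappa\,\mathbf 1_Lv^*,\qquad\widehat H=H/\eta,\qquad M=T+\eta Q,
$$

with $\widehat H=0$ if $\eta=0$. If $t=\sigma$, then $\langle uv^*,Q\rangle=\eta$. For $|I|,|J|\le r$ we have

$$
\|Q_{I\times J}\|_F\le3\sqrt{r/\Lambda},\qquad\|M_{I\times J}\|_F\le9\sqrt{\varphi(r)/\Lambda}. \tag{5.3}
$$

**Construction of $\mathbb P$.** Fix $s$ disjoint groups of $N=\lfloor n/s\rfloor$ indices in $[n]$. Move row $i$ to a uniformly random position in group $i$ and multiply it by a uniformly random phase. Do the same for the columns, with all choices independent. Apply this one *placement* to $uv^*,\widehat H,T,Q,M$, keep the names, and call the placed signal $X$. Inner products are preserved, and $X\in\mathcal O(u,v)$.

Let $W_1,\dots,W_m\in\mathbb C^{n\times n}$ and $h\in\mathbb C^m$ be independent and standard Gaussian. Set

$$
g_\ell=\langle\widehat H,W_\ell\rangle,\qquad G_\ell=W_\ell+(h_\ell-g_\ell)Q,\qquad y_\ell=\langle T,W_\ell\rangle+\eta h_\ell, \tag{5.4}
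$$

and define $A_\ell=G_\ell/\sqrt m$ and $b_\ell=\overline{y_\ell}/\sqrt m$. In the data, the contribution $\eta g_\ell$ of the peaks has been replaced by the independent variable $\eta h_\ell$. A Chernoff bound shows that

$$
\|h-g\|^2\le4m \tag{5.5}
$$

with probability at least $1-(2/e)^m$.

**Proof of part 2.** We have

$$
\langle X,G_\ell\rangle=\langle T,W_\ell\rangle+\eta g_\ell+(h_\ell-g_\ell)\langle X,Q\rangle .
$$

If $t=\sigma$, which includes the case $\nu=0$, this equals $y_\ell$, so $z=0$. If $t>\sigma$, then $Q=0$, and on the event (5.5) we get $\|z\|=\eta\|h-g\|/\sqrt m\le2\nu$.

**Proof of part 1.** Condition on $h$, on all phases and column positions, on the row positions for $i\notin L$, and on all rows of the $W_\ell$ outside the groups indexed by $L$. These variables determine $g$, since $H$ vanishes on $L$. The conditioned rows of $G_\ell$ and $W_\ell$ coincide, so they are standard Gaussian.

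Conditionally, the groups $i\in L$ are independent. Stack each row over $\ell\in[m]$. Then a group consists of $N$ independent standard Gaussian vectors in $\mathbb C^{mn}$, of which a uniformly random one is shifted by a fixed vector. The squared norm of the shift is $\theta=\kappa^2\|h-g\|^2$.

The likelihood ratio of one shifted vector has second moment $e^{2\theta}$. The likelihood ratio of a group is an average of $N$ independent such ratios, so its second moment is $1+(e^{2\theta}-1)/N$. On the event (5.5) we have $2\theta\le72m/\Lambda\le\varepsilon\log n$. Since $s/N\le2n^{-2\varepsilon}$, the conditional $\chi^2$-divergence from the standard Gaussian law is at most

$$
(1+n^\varepsilon/N)^s-1\le\exp(2n^{-\varepsilon})-1 .
$$

Total variation is at most $\frac12\sqrt{\chi^2}$. Averaging over the conditioning proves part 1.

This also justifies Remark 4.5. Given a Gaussian operator, draw $h$, the phases, the column positions and the row positions outside $L$, and compute $g$. In each group $i\in L$, pick a row with probability proportional to its likelihood ratio. This is the posterior of the row positions under $\mathbb P$. The resulting joint law is therefore within the same total variation distance of $\mathbb P$.

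**Proof of part 3.** View matrices as vectors, and write $Z\otimes Z'$ for the operator $W\mapsto\langle Z',W\rangle Z$. We have $\langle\widehat H,T\rangle=0$ and $\|T\|_F^2+\eta^2=1$. So, given the placement, the pairs $(G_\ell,y_\ell)$ are independent with law $\mathcal{CN}(0,\mathrm{Id}+E)$, where

$$
E=\begin{pmatrix}2\,Q\otimes Q-Q\otimes\widehat H-\widehat H\otimes Q&M\\ M^*&0\end{pmatrix}. \tag{5.6}
$$

The large entries of the signal enter (5.6) only through products with the small matrix $Q$.

Let $E'$ come from an independent placement. Let $I,J\subset[s]$ be the rows and columns that the two placements send to the same position. Then $r=|I|+|J|$ is binomial with parameters $2s$ and $1/N$.

Let $\Pi$ project onto the coordinates shared by the two placements, namely the image of $I\times J$ and the coordinate of $y$. Then $EE'$ and $(\Pi E\Pi)(\Pi E'\Pi)$ have the same non-zero eigenvalues. By Weyl's inequality, $\omega\le\|\Pi E\Pi\|_F\|\Pi E'\Pi\|_F$. Since $\Lambda\ge K$, we have $r/\Lambda\le\sqrt{\varphi(r)/\Lambda}$, and (5.3) gives

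$$
\|\Pi E\Pi\|_F\le\frac{18r}{\Lambda}+6\sqrt{\frac r\Lambda}+9\sqrt2\sqrt{\frac{\varphi(r)}\Lambda}\le37\sqrt{\frac{\varphi(r)}\Lambda}.
$$

The same bound holds for $E'$, so $\omega\le1400\varphi(r)/\Lambda$.

Let $D=\lfloor cK\log n\rfloor$. Then $m+D\le2c\Lambda\log n$, and hence

$$
(m+D)\omega\le x_1+x_2,\qquad x_1=2800\,c\,r\log n,\qquad x_2=2800\,c\,\frac{r^2}K\log n .
$$

For $j\le D$ we have $j!\le D^j$. Thus $\sum_{j\le D}x_2^j/j!\le\sum_j(x_2D)^j/j!^2\le e^{2\sqrt{x_2D}}$. It follows that

$$
\sum_{j=0}^D\frac{(x_1+x_2)^j}{j!}\le\exp\big(x_1+2\sqrt{x_2D}\big)\le\exp(3000\,c\,r\log n)=n^{\varepsilon r}.
$$

Finally, $\mathbb E\,n^{\varepsilon r}\le(1+n^\varepsilon/N)^{2s}\le\exp(4n^{-\varepsilon})\le1+9n^{-\varepsilon}$ for large $n$. Subtracting the term $j=0$ and applying Lemma 5.3 proves part 3.

**Proof of part 4.** Run the algorithm. Accept if its output $\widetilde X$ has rank one and $s$-sparse factors, and satisfies $\|\widetilde X\|_F\le2$ and $\|b-\mathcal A(\widetilde X)\|\le1/4$.

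Under $\mathbb P$, parts 1 and 2 show that the uniform guarantee, (2.1) and $\|z\|\le2\nu$ all hold with probability at least $\beta-o(1)$. The guarantee covers every signal in the class, including our dependent one. The residual is then at most $0.1+0.11$, and the test accepts.

Under $\mathbb P_0$ we have $0.9\le\|b\|\le1.1$ with probability $1-o(1)$. Acceptance then forces $\operatorname{Re}\langle\mathcal A^*(b),\widetilde X\rangle>1/2$. So some $s\times s$ submatrix of $\mathcal A^*(b)$ has norm above $1/4$. Given $b$, however, $\mathcal A^*(b)$ has independent $\mathcal{CN}(0,\|b\|^2/m)$ entries. By a union bound, all such submatrices have norm $O(\sqrt{s\log n/m})$ with probability $1-o(1)$. This is below $1/4$ when $C_2$ is large. ∎

### 5.4 Proof of Theorem 4.3

Suppose that $\Phi$ exists. Replacing $\Phi(Y)$ by $\Phi(Y/Y_{11})$, we may assume that it is invariant under multiplication by non-zero scalars; all inputs below have $Y_{11}\ne0$ almost surely.

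Use the construction of Section 5.3 with $K=1$ and $\nu=0$, and write $X=\tilde u\tilde v^*$. Say that $\Phi$ *succeeds* on $Y$ if $|\tilde v^*\Phi(Y)|\ge2\sqrt{s\log n/m}$. Condition (4.1) forces $m\ge4s\log n$, so $m\to\infty$ and $s/\Lambda\to0$. Since $\eta\le\sqrt{s/\Lambda}$, for large $n$ we have

$$
\|Q\|_F\le3\sqrt{s/\Lambda},\qquad\|M-X\|_F\le2\sqrt{s/\Lambda},\qquad\langle X,M\rangle=1. \tag{5.7}
$$

*Step 1: $\Phi$ succeeds on $\sqrt mM+W$ with probability $1-o(1)$, where $W$ is standard Gaussian.*

By part 1 of Theorem 4.2, $\Phi$ succeeds on $\mathcal A^*(b)$ with $\mathbb P$-probability $1-o(1)$. Condition on the placement. By (5.6), $\mathcal A^*(b)$ is a multiple of

$$
\|y\|^{-1}\sum_\ell\overline{y_\ell}\,G_\ell=\|y\|M+V,
$$

where $V\sim\mathcal{CN}(0,\Gamma)$ is independent of $y$ and $\Gamma=\operatorname{Cov}(G_1)-M\otimes M$.

Since $\langle X,G_\ell\rangle=y_\ell$, we have $\Gamma X=0$. Let $P$ be the projection onto $X^\perp$. By (5.6) and (5.7), $\|\Gamma-P\|_F\to0$. So the Kullback–Leibler divergence between $V$ and $PW$, and hence their total variation distance, tends to zero. Thus $\Phi$ succeeds on $\|y\|M+PW$ with probability $1-o(1)$.

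On the other hand, with $\zeta=\langle X,W\rangle$,

$$
\sqrt mM+W=(\sqrt m+\zeta)M+PW+\zeta(X-M).
$$

The last term is independent of $PW$, lies in $X^\perp$, and tends to zero in probability. Dropping it changes the law by $o(1)$ in total variation. After multiplication by a phase, what remains has the law of $|\sqrt m+\zeta|M+PW$.

The densities of $\|y\|-\sqrt m$ and $|\sqrt m+\zeta|-\sqrt m$ converge pointwise, and hence in $L^1$, to those of $N(0,\frac14)$ and $N(0,\frac12)$. These limits are mutually absolutely continuous. So a failure probability that tends to zero for the first amplitude also tends to zero for the second.

*Step 2: the reduction.* We use the Gaussianization and cloning devices of [16, 17]. Take a graph with $2s$ parts of size $N$, and form the adjacency matrix between the first $s$ parts and the last $s$ parts.

Let $\phi_\tau$ be the density of $N(\tau,1)$, and let $\tau$ be a small constant times $1/\sqrt{\log n}$. Replace each one by a sample from $\phi_\tau$. Replace each zero by a sample from the density proportional to $(2\phi_0-\phi_\tau)_+$, obtained by rejection sampling. The function $2\phi_0-\phi_\tau$ is negative only beyond $(\log2)/\tau$, so its negative part has mass at most $n^{-3}$. Up to total variation $o(1)$, we obtain independent Gaussian entries with mean $\tau$ on the clique and mean zero elsewhere.

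Add independent imaginary parts and divide by $\sqrt2$. Multiply all entries between groups $i$ and $j$ by a scalar of modulus at most one, and add independent noise to restore variance one. This realizes any prescribed planted means of modulus at most $\tau/\sqrt2$. By (5.3), the entries of $M$ are $O(\Lambda^{-1/2})$. So for small $c'$, after drawing the phases and padding with noise, we obtain $Z=\sqrt{2m}\,M+W$, with the positions given by the clique. If there is no clique, we obtain $Z=W$.

With a fresh standard Gaussian $W'$, set $Y_\pm=(Z\pm W')/\sqrt2$. These two matrices are independent given the placement. Compute

$$
S=\|Y_-\Phi(Y_+)\|_{[s]} .
$$

Without a clique, $Y_-\Phi(Y_+)$ is standard Gaussian, so $S\le\sqrt{2s\log n}$ with probability at least $1-1/n$. With a clique, Step 1, (5.7) and $m\le\Lambda$ give, with probability $1-o(1)$,

$$
S\ge|\tilde u^*Y_-\Phi(Y_+)|\ge2\sqrt{s\log n}-2\sqrt s-|\zeta'|>\sqrt{2s\log n},
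$$

where $\zeta'\sim\mathcal{CN}(0,1)$. This detects the clique in polynomial time, contrary to the conjecture. ∎

### 5.5 Proof of Corollary 4.4

Since $\sqrt k\le\sum_{i\le k}i^{-1/2}\le2\sqrt k$, we have

$$
\|u\|_{[k]}^2=\|v\|_{[k]}^2\ge\tfrac12\sqrt{k/s}\quad(k\le s),\qquad s/2\le\sigma\le s. \tag{5.8}
$$

Using a $\sigma\times K$ rectangle gives $\rho_K(\sigma)^2\ge\sqrt{\sigma K}/(4s)$. This proves the upper bound on $\Lambda_K(0)$.

At most $x\log(es)$ pairs in $[s]^2$ satisfy $ij\le x$. So the $k$-th largest squared entry of $X$ is at most $s^{-1}\sqrt{\log(es)/k}$. Summing over $k\le Ks$ gives $\rho_K(\sigma)^2\le2\sqrt{K\log(es)/s}$, which proves the lower bound. For $m=O(s\log n)$, Theorem 4.2 thus applies with $K\asymp s/\log s$, and then $cK\log n=\Omega(s)$.

For a fixed signal, again written $uv^*$, we adapt the growing-support scheme of Xu, Wang and Eldar [6]. For each $k\le s$, apply Lemma 5.1 to the set consisting of the multiples of $X$ and the rank-one matrices with $k$-sparse factors, all of norm at most one. This set has complexity $O(k\log n)$. Let $m\ge Cs\log n$ with $C$ large. By (5.8), with probability $1-O(1/n)$,

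$$
|p^*(Y-X)q|\le0.01\,\|u\|_{[k]}\|v\|_{[k]} \tag{5.9}
$$

for all $k\le s$ and all $k$-sparse unit vectors $p,q$.

Start with $q=e_j$, where column $j$ contains the largest entry of $Y$. By (5.9), $|v^*q|\ge0.9\|v\|_{[1]}$. For $k=2,\dots,s$, maximize $|p^*Yq|$ over $k$-sparse unit vectors, first in $p$ and then in $q$. Both steps are done by hard thresholding.

Suppose that $|v^*q|\ge0.9\|v\|_{[k-1]}$ before round $k$. Then $|v^*q|\ge\frac12\|v\|_{[k]}$, and (5.9) gives

$$
|p^*u|\ge\|u\|_{[k]}-\frac{0.02\,\|u\|_{[k]}\|v\|_{[k]}}{|v^*q|}\ge0.96\,\|u\|_{[k]} .
$$

In the same way, the new $q$ satisfies $|v^*q|\ge0.96\|v\|_{[k]}$. At $k=s$ we have $\sin\angle(q,v)<1/2$, and Theorem 2.1 applies. ∎

## 6 Outlook

The main remaining problem is to extend Theorem 4.3 to algorithms with full access to $\mathcal A$. This would call for a reduction that produces the singular covariance $\mathrm{Id}+E$ of (5.6). Our lower bounds also assume $s\le n^{1/2-\varepsilon}$. For denser factors, spectral methods become competitive, and $\Lambda_K$ will no longer be the whole answer.

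The construction (5.4) relies on the Gaussian ensemble. It would be interesting to know whether peaks can be hidden in the same way from the structured measurements of blind deconvolution, or in sparse phase retrieval.

## Appendix: Proof of Lemma 5.3

Stack the $m$ vectors into one vector $x$. Given $E$, its covariance is $\mathrm{Id}+F$, where $F$ is block diagonal with $m$ copies of $E$. Define the complex Hermite polynomials $h_{\mu\lambda}$, indexed by pairs of multi-indices, by

$$
\exp(\alpha^{\mathsf T}x+\beta^{\mathsf T}\bar x-\alpha^{\mathsf T}\beta)=\sum_{\mu,\lambda}\frac{\alpha^\mu\beta^\lambda}{\sqrt{\mu!\,\lambda!}}\,h_{\mu\lambda}(x).
$$

They are orthonormal under $\mathbb P_0$, and those with $|\mu|+|\lambda|\le D$ span the polynomials of degree at most $D$. By the Cauchy–Schwarz inequality,

$$
|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb P_0}f|^2\le\operatorname{Var}_{\mathbb P_0}f\cdot\sum_{1\le|\mu|+|\lambda|\le D}|\mathbb E_{\mathbb P}h_{\mu\lambda}|^2 .
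$$

Given $E$, the generating function has expectation $\exp(\alpha^{\mathsf T}F\beta)$, even if $\mathrm{Id}+F$ is singular. So the conditional mean of $h_{\mu\lambda}$ vanishes unless $|\mu|=|\lambda|=j$ for some $j$. In that case it is the $(\mu,\lambda)$ entry of the symmetric power $\operatorname{Sym}^jF$ in the orthonormal monomial basis. Therefore

$$
\sum_{|\mu|=|\lambda|=j}|\mathbb E_{\mathbb P}h_{\mu\lambda}|^2=\mathbb E\operatorname{trace}\operatorname{Sym}^j(FF').
$$

Let $\gamma_i$ be the eigenvalues of $EE'$. The trace on the right is the coefficient of $\tau^j$ in $\prod_i(1-\gamma_i\tau)^{-m}$. Its modulus is at most the coefficient of $\tau^j$ in $(1-\omega\tau)^{-m}$. For $j\le D$, that coefficient is

$$
\binom{m+j-1}{j}\omega^j\le\frac{((m+D)\omega)^j}{j!}.
$$

Summing over $j$ proves the lemma. ∎
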